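# Exact Minimax Bayesian Classification with an Optimally Sized Moment Ambiguity Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen, Si and Blanchet (2020) maximize two scores over a divergence ball of means and covariances, and they choose the radius so that the ball contains the true moments. Their minimax classifier also needs the minimum of the likelihood, which they leave open. We show that the ball has an explicit convex image in the plane, which determines the range of every elliptical score. For the Gaussian score, both extremes are given by one scalar equation, so the minimax classifier can be evaluated exactly. We then determine how large the ball must be to bracket the true likelihood at all test points simultaneously. For $n$ Gaussian samples in dimension $d$, with $1\ll d\ll n$, the radius $(2+o(1))d/n$ suffices, in place of $d^2/(2n)$. No estimator of the moments improves the constant 2. For the optimistic nonparametric score, a radius of order $d/n$ suffices under a fourth-moment condition alone.

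## 1. Introduction

We study binary classification when each class-conditional distribution is known only through estimates of its mean vector and covariance matrix. A plug-in Bayes classifier treats these estimates as exact. A robust classifier surrounds them by an ambiguity set, and must then decide how to optimize the likelihood over this set and how large the set should be.

Several versions of the optimization problem have been solved. Nguyen et al. (2019) maximize a Gaussian likelihood when either the mean or the covariance is fixed. Nguyen, Si and Blanchet (2020), henceforth NSB, let both vary and maximize the score of one observation. They report that no tractable method is known to them for the corresponding minimization. Nguyen et al. (2022) recall this difficulty and turn to Wasserstein sets around mixtures of isotropic Gaussians, where they obtain non-convex problems in two variables. As for the size, NSB use the limit law of the divergence between the sample moments and the true moments. In other settings it is known that an ambiguity set can give valid bounds without containing the truth (Blanchet et al., 2019; Lam, 2019; Gupta, 2019). We follow that principle here.

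We adopt the model of NSB. For moment pairs $\hat\theta=(\hat\mu,\hat\Sigma)$ and $\theta=(\mu,\Sigma)$ with positive definite covariances, let
$$
\mathbb D(\hat\theta\,\|\,\theta)=(\mu-\hat\mu)^\top\Sigma^{-1}(\mu-\hat\mu)+\operatorname{Tr}[\hat\Sigma\Sigma^{-1}]-\log\det(\hat\Sigma\Sigma^{-1})-d .
$$
This divergence is invariant under invertible affine maps of $\mathbb R^d$. The ball $\mathcal U_\rho=\{\theta:\mathbb D(\hat\theta\|\theta)\le\rho\}$ is compact. The ambiguity set $\mathbb B_\rho$ consists of all distributions whose moments lie in $\mathcal U_\rho$.

Each class $c\in\{0,1\}$ has a prior weight $\pi_c>0$ and its own ball. Let $f_c$ range over the Gaussian densities with moments in that ball. At a test point $x$, the robust decision problem is
$$
\min_{a\in\{0,1\}}\ \max_{f_0,f_1}\ \frac{a\,\pi_0f_0(x)+(1-a)\,\pi_1f_1(x)}{\pi_0f_0(x)+\pi_1f_1(x)} .\tag{1}
$$
Write $f_c^{\max}(x)$ and $f_c^{\min}(x)$ for the *optimistic* and *pessimistic* likelihoods, that is, the extreme values of $f_c(x)$.

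**Proposition 1.1** (Optimal action; NSB, Appendix A). *The action $a=1$ solves (1) if and only if*
$$\pi_1^2f_1^{\max}(x)f_1^{\min}(x)\ge\pi_0^2f_0^{\max}(x)f_0^{\min}(x).$$

Lacking $f_c^{\min}$, NSB compare $f_1^{\max}/f_0^{\max}$ with a tuned threshold. Their theoretical radius is $1/n$ times a quantile of $\chi^2(d(d+3)/2)$, which is asymptotic to $d^2/(2n)$.

We strengthen these results in three ways.

- **General scores.** We describe exactly the joint range of the Mahalanobis distance and the determinant over $\mathcal U_\rho$ (Theorem 2.1). The two score problems of NSB are particular objectives on this convex planar set. So are the optimistic and pessimistic problems for every elliptical family.
- **The pessimistic likelihood.** We solve the open minimization problem, for one observation or a batch, by a univariate convex program (Theorem 3.1). This solves (1).
- **The optimal radius.** We give a finite-sample radius that is valid at all test points and is asymptotically smaller than that of NSB by the factor $d/4$ when $1\ll d\ll n$ (Theorems 4.4 and 4.5). Its leading constant is optimal among all estimators (Theorem 4.6). A one-sided guarantee of the same order holds for heavy-tailed data (Theorem 4.7).

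The appendix contains the proofs.

**Notations.** Throughout, $d\ge2$. The Euclidean norm is $|\cdot|$ and the operator norm is $\|\cdot\|$. We write $r_\theta(x)=|\Sigma^{-1/2}(x-\mu)|$ and $\phi(a)=a-1-\log a$. For $a>0$ and $s\in\mathbb R$, put $b=(e^s/a)^{1/(d-1)}$ and
$$
\Phi(a,s)=\phi(a)+(d-1)\phi(b)=a+(d-1)b-s-d .
$$

## 2. Planar Image of the Ambiguity Set

The scores of interest depend on $\theta$ only through $r_\theta(x)$ and $\det\Sigma$. We encode the determinant by $v_\theta=(\det\hat\Sigma/\det\Sigma)^{1/(d+1)}$ and define
$$
\mathcal K_\rho(x)=\{(r_\theta(x),v_\theta):\theta\in\mathcal U_\rho\}.
$$
The next theorem shows that this choice of exponent makes the image convex.

**Theorem 2.1** (Planar image). *Let $t=r_{\hat\theta}(x)$. The function*
$$
J_t(r,v,z)=(r-tz)^2+\Phi\big(z^2,(d+1)\log v\big),\qquad r\ge0,\quad v,z>0,
$$
*is jointly convex, and*
$$
\mathcal K_\rho(x)=\{(r,v):J_t(r,v,z)\le\rho\text{ for some }z>0\}.
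$$
*In particular, $\mathcal K_\rho(x)$ is compact and convex. Write $x-\hat\mu=tu$ with $u^\top\hat\Sigma^{-1}u=1$. If $J_t(r,v,z)\le\rho$, then $(r,v)$ is attained at*
$$
\mu=x-\frac rz\,u,\qquad \Sigma=b^{-1}\hat\Sigma+(z^{-2}-b^{-1})uu^\top,\qquad b=(v^{d+1}/z^2)^{1/(d-1)}.\tag{2}
$$

To compare with NSB, recall the multivariate Chebyshev theorem (Marshall and Olkin, 1960; Bertsimas and Popescu, 2005, Theorem 6.1). For a nonempty closed convex set $A$,
$$
\sup\{\mathbb Q(A):\mathbb Q\text{ has moments }\theta\}=\Big(1+\min_{x\in A}r_\theta(x)^2\Big)^{-1}.\tag{3}
$$
Hence Theorem 3.1 of NSB, which evaluates $\sup_{\mathbb Q\in\mathbb B_\rho}\mathbb Q(\{x\})$, minimizes $r$ over $\mathcal K_\rho(x)$. Their Theorem 4.1 maximizes $(d+1)\log v-r^2$ over the same set. Other scores can now be treated in the same way.

**Corollary 2.2** (Elliptical scores). *Let $\rho>0$ and $\ell(x,\theta)=(\det\Sigma)^{-1/2}g(r_\theta(x))$, where $g$ is positive, continuous and nonincreasing.*

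1. *If $g^{-2/(d+1)}$ is convex, then maximizing $\ell(x,\cdot)$ over $\mathcal U_\rho$ is equivalent to a convex program in three variables.*
2. *For any such $g$ and any $\varepsilon>0$, the maximum and the minimum can each be found within a factor $e^\varepsilon$ by solving $\lceil(\rho+\sqrt{2d\rho})/\varepsilon\rceil$ convex programs in three variables. Convexity of $g^{-2/(d+1)}$ is not needed here.*

The first part covers every log-concave $g$. It also covers the Student generators $g(r)\propto(1+r^2/(\nu-2))^{-(\nu+d)/2}$ with $\nu>2$.

## 3. Optimistic and Pessimistic Gaussian Scores

For the Gaussian score, both extremes can be found exactly, even for a batch $x_1,\dots,x_M$. Let $\bar x$ be the batch mean and $C=M^{-1}\sum_i(x_i-\bar x)(x_i-\bar x)^\top$. Define
$$
\mathcal L(x,\theta)=-r_\theta(x)^2-\log\det\Sigma,\qquad \mathcal L(\theta)=\frac1M\sum_i\mathcal L(x_i,\theta),\qquad L_0=-d-\log\det\hat\Sigma .
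$$
Up to an additive constant, $\mathcal L(x,\theta)$ is twice the Gaussian log-density. We use the moment matrix
$$
\Xi(\mu,\Sigma)=\begin{pmatrix}\Sigma+\mu\mu^\top&\mu\\ \mu^\top&1\end{pmatrix}.
$$
Let $k_1\ge\dots\ge k_{d+1}\ge-1$ be the eigenvalues of $\Xi(\hat\theta)^{-1}\Xi(\bar x,C)-I$. We have $k_1\ge0$ because the two moment matrices share their last diagonal entry.

On the interval $\Lambda=\{\lambda:1+\lambda k_j>0\text{ for all }j\}$, set $\psi(\lambda)=\sum_j\log(1+\lambda k_j)$ and define $\theta_\lambda$ by
$$
\mu_\lambda=(1-\lambda)\hat\mu+\lambda\bar x,\qquad \Sigma_\lambda=(1-\lambda)\hat\Sigma+\lambda C+\lambda(1-\lambda)(\bar x-\hat\mu)(\bar x-\hat\mu)^\top .
$$

**Theorem 3.1** (Two-sided Gaussian log-likelihood). *Let $\rho>0$ and $(\bar x,C)\ne\hat\theta$. Then*
$$
\min_{\mathcal U_\rho}\mathcal L=L_0-\min_{\gamma>k_1}\big\{(\gamma+1)\rho-\gamma\psi(-1/\gamma)\big\},\tag{4}
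$$
$$
\max_{\mathcal U_\rho}\mathcal L=L_0+\inf_{\gamma>1}\big\{(\gamma-1)\rho-\gamma\psi(1/\gamma)\big\},\tag{5}
$$
*and both univariate problems are convex. The equation*
$$
\sum_{j=1}^{d+1}\phi\Big(\frac1{1+\lambda k_j}\Big)=\rho\tag{6}
$$
*has exactly two roots $\lambda_-<0<\lambda_+$ in $\Lambda$. The unique minimizer of $\mathcal L$ is $\theta_{\lambda_-}$, and the unique maximizer is $\theta_{\min\{\lambda_+,1\}}$.*

In the excluded case, $\mathcal L(\theta)=L_0-\mathbb D(\hat\theta\|\theta)$, whose range is $[L_0-\rho,L_0]$.

For a single observation, denote the two extremes by $\mathcal L^{\min}(x)$ and $\mathcal L^{\max}(x)$. Here $k=(\alpha,-1,\dots,-1)$ with $\alpha=r_{\hat\theta}(x)^2$. After a shift of $\gamma$ by one, (5) becomes Theorem 4.1 of NSB. Formula (4) answers their open question:
$$
\mathcal L^{\min}(x)=L_0-\min_{\gamma>\alpha}\Big\{(\gamma+1)\rho-d\gamma\log\Big(1+\frac1\gamma\Big)-\gamma\log\Big(1-\frac\alpha\gamma\Big)\Big\}.
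$$
By Proposition 1.1, the minimax classifier chooses class 1 when
$$
\mathcal L_1^{\max}(x)+\mathcal L_1^{\min}(x)+4\log\pi_1\ \ge\ \mathcal L_0^{\max}(x)+\mathcal L_0^{\min}(x)+4\log\pi_0 .\tag{7}
$$
This requires two Mahalanobis distances and four bisections, and no threshold has to be tuned.

The idea of searching along the line $\theta_\lambda$ has precedents. Cayton (2008, 2009) locates the nearest and farthest points of a Bregman ball on a line in dual coordinates, for a query in the domain of the divergence. A single observation has $C=0$ and lies outside that domain, so we give a direct proof that allows singular $C$. Lagrangian methods for profile-likelihood intervals in discrimination go back to Critchley et al. (1988).

## 4. Size of the Ambiguity Set

Let $\theta^\circ=(m,S)$ be the true moments of one class, with $S\succ0$. Correct score bounds do not require $\theta^\circ\in\mathcal U_\rho$. It is enough that, at each $x$, some member of the ball has the same score as $\theta^\circ$.

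**Definition 4.1** (Critical radii). Let $\rho^\star$ be the smallest $\rho$ such that $(r_{\theta^\circ}(x),v_{\theta^\circ})\in\mathcal K_\rho(x)$ for all $x\in\mathbb R^d$. Let $\rho^\star_{\mathcal N}$ be the smallest $\rho$ such that, for all $x\in\mathbb R^d$,
$$
\mathcal L^{\min}(x)\le\mathcal L(x,\theta^\circ)\le\mathcal L^{\max}(x).\tag{8}
$$

A radius $\rho\ge\rho^\star$ brackets all the scores of Section 2 at once. Suppose that both classes are Gaussian, the prior weights are correct, and (8) holds for each class. Then the optimal value of (1) bounds the true conditional error probability of the rule (7) at every test point.

To control the critical radii, put
$$
\bar\eta=S^{-1/2}(\hat\mu-m),\qquad W=S^{-1/2}\hat\Sigma S^{-1/2},\qquad s=\log\det W,
$$
and define the *sliced divergence*
$$
\mathbb D_{\rm sl}=\max_{|u|=1}\big\{(u^\top\bar\eta)^2+\Phi(u^\top Wu,s)\big\}.
$$
It examines one projection at a time, as in the union-intersection method of Roy (1953), together with the determinant.

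**Theorem 4.2** (Slicing). *Let $\omega_1,\dots,\omega_d$ be the eigenvalues of $W$. For all $\hat\theta$ and $\theta^\circ$,*
$$
\max_j\phi(\omega_j)\le\rho^\star_{\mathcal N}\le\rho^\star\le\mathbb D_{\rm sl}\le\mathbb D(\hat\theta\|\theta^\circ).
$$

From now on, $\xi_1,\dots,\xi_n$ are i.i.d. from a distribution $\mathbb P$ with moments $\theta^\circ$, and $\eta_i=S^{-1/2}(\xi_i-m)$. The sample mean and the sample covariance, normalized by $n$, are $\hat\mu_n$ and $\hat\Sigma_n$.

**Corollary 4.3** (Fixed dimension). *Suppose that $\mathbb P$ has finite fourth moments and $\hat\theta=(\hat\mu_n,\hat\Sigma_n)$. Let $(H,Z)$ be centered Gaussian with the covariance of $(\eta_1,\eta_1\eta_1^\top-I)$. As $n\to\infty$, in distribution,*
$$
n\,\mathbb D_{\rm sl}\longrightarrow\max_{|u|=1}\Big\{(u^\top H)^2+\frac{(u^\top Zu)^2}2+\frac{(\operatorname{Tr}Z-u^\top Zu)^2}{2(d-1)}\Big\}.
$$

Theorem 2.2 of NSB has the same hypotheses and leads to the larger limit $|H|^2+\frac12\operatorname{Tr}[Z^2]$.

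To quantify the gain in high dimension, we rescale the sample covariance so that $s$ is centered under Gaussian sampling:
$$
\hat\theta=(\hat\mu_n,\beta\hat\Sigma_n),\qquad \log\beta=-\frac1d\sum_{j=1}^d\mathbb E\log\frac{\chi^2(n-j)}n .\tag{9}
$$
Jensen's inequality gives $\beta>1$.

**Theorem 4.4** (Finite-sample radius). *Let $\mathbb P$ be Gaussian, let $\hat\theta$ be given by (9), and let $\delta\in(0,1)$. Set $L=\log(6/\delta)$ and $\Delta=(\sqrt d+2+2\sqrt L)/\sqrt n$, and suppose that $\Delta<1$. With probability at least $1-\delta$,*
$$
\rho^\star\le\mathbb D_{\rm sl}\le\rho_{n,d,\delta}:=\max_{\pm,\pm}\ \Phi\Big(\beta(1\pm\Delta)^2,\ \pm\sqrt{\frac{8dL}{n-d-1}}\Big),
$$
*where the maximum runs over the four choices of signs.*

This radius is asymptotically exact, including when $d$ is proportional to $n$. For $y\in(0,1)$, define
$$
\varrho(y)=\max_\pm\ \phi\big(e\,(1-y)^{(1-y)/y}(1\pm\sqrt y)^2\big).
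$$
As $y\downarrow0$, we have $\varrho(y)\sim2y$.

**Theorem 4.5** (Exact asymptotics). *In the setting of Theorem 4.4, fix $\delta$ and let $d\to\infty$ with $d/n\to y\in[0,1)$. Each of $\rho_{n,d,\delta}$, $\rho^\star$ and $\rho^\star_{\mathcal N}$, divided by $\varrho(d/n)$, tends to 1 in probability.*

Thus the critical radius tends to zero as soon as $n\gg d$, whereas the chi-square radius requires $n\gg d^2$. The next theorem shows that no other nominal moments do better, even if remote test points are ignored.

**Theorem 4.6** (Optimality among all estimators). *Let $d\to\infty$ and $d/n\to0$. Fix $b\in(0,1)$ and set $\rho=2b^2d/n$. For every sequence of estimators $\hat\theta$ with $\hat\Sigma\succ0$, based on $n$ samples from $\mathcal N(0,S)$,*
$$
\inf_{S\succ0}\ \Pr\big(\text{(8) holds at every }x\text{ with }r_{\hat\theta}(x)^2\le d\big)\longrightarrow0 .
$$

The nonparametric score is intended for non-Gaussian data. It admits a guarantee of the same order.

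**Theorem 4.7** (Heavy tails). *Suppose that $\mathbb E(u^\top\eta_1)^4\le\kappa$ for all unit vectors $u$, where $\kappa>1$. Let $\hat\theta=(\hat\mu_n,\hat\Sigma_n)$ and $\delta\in(0,1)$, and suppose that*
$$
\rho:=\frac{81\kappa\,(d+2\log(4/\delta))}n\le\frac14 .
$$
*With probability at least $1-\delta$, we have $\hat\Sigma_n\succ0$ and*
$$
\sup_{\mathbb Q\in\mathbb B_\rho}\mathbb Q(\{x\})\ge\frac1{1+r_{\theta^\circ}(x)^2}\qquad\text{for all }x\in\mathbb R^d .
$$
*On the same event, $\mathbb P(A)\le\sup_{\mathbb Q\in\mathbb B_\rho}\mathbb Q(A)$ for every closed convex set $A$.*

This guarantee is one-sided, and its constant is not optimized. We also do not know whether $\varrho(y)$ is optimal among all estimators when $y>0$.

## 5. Numerical Illustration

This section evaluates the formulas above. It reports no experiments on data.

### 5.1 Decision Rules

Take $d=2$, equal priors and $x=(1,0)$. Give both classes the nominal moments $(0,I)$, with radii $\rho_0=0$ and $\rho_1=\frac13+\log\frac98$.

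For class 1, equation (6) gives $\lambda_-=-\frac12$. The pessimistic Gaussian therefore has mean $(-\frac12,0)$ and covariance $\operatorname{diag}(\frac34,\frac32)$, and $\mathcal L_1^{\min}=-3-\log\frac98$. Taking $\gamma=2$ in (5) shows that $\mathcal L_1^{\max}<0.42$, while $\mathcal L_1^{\max}$ exceeds the nominal value $-1$. For class 0, both extremes equal $-1$. The optimistic ratio with threshold 1 therefore chooses class 1, but the minimax rule (7) chooses class 0.

### 5.2 Radii

The table compares the two calibrations at level $1-\delta=0.95$.

| $d$ | $n$ | Chi-square radius (asymptotic) | $\rho_{n,d,\delta}$ (finite-sample) |
|---|---|---|---|
| 20 | 2,000 | 0.13 | 0.16 |
| 100 | 10,000 | 0.53 | 0.060 |
| 1,000 | 100,000 | 5.0 | 0.029 |

The closed form is conservative in low dimension. There one can use a quantile of $\mathbb D_{\rm sl}$, whose law under Gaussian sampling does not depend on $(m,S)$. By Theorem 4.2, this quantile is valid and never exceeds the corresponding quantile of $\mathbb D(\hat\theta\|\theta^\circ)$.

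## A. Proofs of Section 2

We start with an elementary matrix inequality.

**Lemma A.1.** *Let $\Omega\succ0$, $s=\log\det\Omega$ and $|u|=1$. Then*
$$
\operatorname{Tr}\Omega-s-d\ \ge\ \Phi(u^\top\Omega u,s)\ \ge\ d\,\phi(e^{s/d}).
$$
*If the left side is at most $\rho$, then $|s|\le\rho+\sqrt{2d\rho}$, and every eigenvalue $\omega$ of $\Omega$ satisfies $\phi(\omega)\le\rho$.*

*Proof.* Put $a=u^\top\Omega u$ and complete $u$ to an orthonormal basis. Hadamard's inequality and the AM–GM inequality give
$$e^s\le a\Big(\frac{\operatorname{Tr}\Omega-a}{d-1}\Big)^{d-1},$$
which is the first bound. The second is AM–GM again.

Next, $\phi(e^y)\ge y^2/(2+|y|)$ for all real $y$. For $y\ge0$ this follows from the exponential series, and for $y<0$ from $e^{-|y|}\ge(2-|y|)/(2+|y|)$. Hence $s^2\le\rho(2d+|s|)$, which gives the bound on $|s|$. Finally, $\operatorname{Tr}\Omega-s-d$ is the sum of the nonnegative numbers $\phi(\omega)$. ∎

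*Proof of Theorem 2.1.* We have
$$
J_t=(r-tz)^2+z^2+(d-1)\,z\,(v/z)^{(d+1)/(d-1)}-(d+1)\log v-d .
$$
The third term is the perspective of a convex power, and the other terms are convex. So $J_t$ is convex.

By affine invariance, assume that $\hat\theta=(0,I)$ and $x=tu$ with $|u|=1$. Given $\theta\in\mathcal U_\rho$, put $\Omega=\Sigma^{-1}$ and $z=|\Omega^{1/2}u|$. The triangle inequality gives $|r_\theta(x)-tz|\le|\Omega^{1/2}\mu|$. Since $\log\det\Omega=(d+1)\log v_\theta$, Lemma A.1 yields
$$
J_t(r_\theta(x),v_\theta,z)\le\mu^\top\Omega\mu+\operatorname{Tr}\Omega-\log\det\Omega-d\le\rho .
$$

Conversely, the pair (2) has $\Omega=z^2uu^\top+b(I-uu^\top)$ and $\mu=(t-r/z)u$. Therefore $r_\theta(x)=r$, $v_\theta=v$ and $\mathbb D(\hat\theta\|\theta)=J_t(r,v,z)$. This proves the description of $\mathcal K_\rho(x)$. The set is convex as a projection of a convex set, and compact as a continuous image of $\mathcal U_\rho$. ∎

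*Proof of Corollary 2.2.* Put $h=g^{-2/(d+1)}$ and $s=(d+1)\log v$. Up to a constant factor, the score equals $(v/h(r))^{(d+1)/2}=e^{s/2}g(r)$.

For part 1, we must minimize $h(r)/v$. The usual substitution of fractional programming, $y=(r,z,1)/v$, turns this into
$$
\min\big\{y_3h(y_1/y_3):\ y_3J_t(y_1/y_3,\,1/y_3,\,y_2/y_3)\le\rho y_3,\ \ y_1\ge0,\ \ y_2,y_3>0\big\}.
$$
This program is convex because perspectives preserve convexity.

For part 2, split the interval $|s|\le\rho+\sqrt{2d\rho}$ into the stated number of closed cells, each of length at most $2\varepsilon$. In each feasible cell, maximize $r$ subject to $J_t\le\rho$. The cell constraint restricts $v$ to an interval, so this is a convex program. In a cell containing a minimizer $(r^*,s^*)$ of the score, the solution has $r\ge r^*$ and $s\le s^*+2\varepsilon$. Its score is therefore at most $e^\varepsilon$ times the minimum. For the maximum, minimize $r$ in each cell instead. ∎

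## B. Proof of Section 3

*Proof of Theorem 3.1.* Block inversion gives $\det\Xi(\theta)=\det\Sigma$ and
$$
\operatorname{Tr}[\Xi(\mu',\Sigma')\,\Xi(\theta)^{-1}]=1+\operatorname{Tr}[\Sigma'\Sigma^{-1}]+r_\theta(\mu')^2 .
$$
Moreover, $\Xi(\theta_\lambda)=(1-\lambda)\Xi(\hat\theta)+\lambda\Xi(\bar x,C)$. Hence, for $\lambda\in\Lambda$, we have $\Sigma_\lambda\succ0$ and $\psi(\lambda)=\log\det\Sigma_\lambda-\log\det\hat\Sigma$. The same formulas show that the left side of (6) equals $\mathbb D(\hat\theta\|\theta_\lambda)$.

This function of $\lambda$ vanishes at $0$ and has derivative $\lambda\sum_jk_j^2/(1+\lambda k_j)^2$, where some $k_j$ is nonzero. At each end of $\Lambda$, some $1+\lambda k_j$ tends to $0$ or to $\infty$, so the function diverges. Thus (6) has exactly one root of each sign.

Now fix $\theta$ and consider the affine map
$$
A\mapsto\operatorname{Tr}[A\,\Xi(\theta)^{-1}]-1-d+\log\det\Sigma-\log\det\hat\Sigma .
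$$
At $\Xi(\hat\theta)$, $\Xi(\bar x,C)$ and $\Xi(\theta_\lambda)$, it takes the values $\mathbb D(\hat\theta\|\theta)$, $L_0-\mathcal L(\theta)$ and $\mathbb D(\theta_\lambda\|\theta)+\psi(\lambda)$, respectively. Consequently,
$$
\lambda\,(\mathcal L(\theta)-L_0)=(1-\lambda)\,\mathbb D(\hat\theta\|\theta)-\psi(\lambda)-\mathbb D(\theta_\lambda\|\theta).\tag{10}
$$
For $\theta\in\mathcal U_\rho$ and $\lambda\in\Lambda$ with $\lambda<1$, it follows that
$$
\lambda\,(\mathcal L(\theta)-L_0)\le(1-\lambda)\rho-\psi(\lambda),
$$
with equality if and only if $\theta=\theta_\lambda$ and $\lambda$ solves (6).

Dividing by $\lambda=-1/\gamma<0$ proves (4) and identifies the minimizer. If $\lambda_+<1$, dividing by $\lambda=1/\gamma\in(0,1)$ proves (5) and identifies the maximizer.

If $\lambda_+\ge1$, then $1\in\Lambda$ and $\theta_1\in\mathcal U_\rho$. By (10) at $\lambda=1$, the pair $\theta_1$ is the unique maximizer, with value $L_0-\psi(1)$. The upper bounds in (5) tend to this value as $\gamma\downarrow1$, so (5) holds in this case too.

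Finally, $-\psi$ is convex, and so are its perspectives $\gamma\mapsto-\gamma\psi(\pm1/\gamma)$. ∎

## C. Proofs of Section 4

*Proof of Theorem 4.2.* The second inequality follows from Definition 4.1. The fourth follows from Lemma A.1, because $\mathbb D(\hat\theta\|\theta^\circ)=|\bar\eta|^2+\operatorname{Tr}W-s-d$.

For the third, choose coordinates in which $\theta^\circ=(0,I)$ and $\hat\theta=(\bar\eta,W)$. Fix $x$, let $t=r_{\hat\theta}(x)$, and define on the unit sphere
$$
F(u)=u^\top\bar\eta+t\sqrt{u^\top Wu}.
$$
By Cauchy–Schwarz, $F(u)\ge u^\top x$, so $\max F\ge|x|$. Equality $F(u)=u^\top x$ holds when $u$ is a positive multiple of $W^{-1}(x-\bar\eta)$, and for every $u$ when $t=0$. So $\min F\le|x|$.

The sphere is connected, hence $F(u)=|x|=r_{\theta^\circ}(x)$ for some $u$. With $z=\sqrt{u^\top Wu}$, we obtain
$$
J_t(r_{\theta^\circ}(x),v_{\theta^\circ},z)=(u^\top\bar\eta)^2+\Phi(u^\top Wu,s)\le\mathbb D_{\rm sl}.
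$$
Theorem 2.1 now gives $\rho^\star\le\mathbb D_{\rm sl}$.

For the first inequality, choose coordinates in which $\hat\theta=(0,I)$. Then $S^{-1}$ has the eigenvalues $\omega_j$. Let $u$ be a unit eigenvector for $\omega_j$. Suppose that (8) holds everywhere, and write $\{\phi\le\rho\}=[a_-,a_+]$. As $t\to\infty$, the quantity $-\mathcal L(tu,\theta)/t^2$ converges to $u^\top\Sigma^{-1}u$, uniformly on the compact set $\mathcal U_\rho$. By Lemma A.1, this limit lies in $[a_-,a_+]$. Since $-\mathcal L(tu,\theta^\circ)/t^2\to\omega_j$, we conclude that $\phi(\omega_j)\le\rho$. ∎

*Proof of Corollary 4.3.* The central limit theorem gives $\sqrt n(\bar\eta,W-I)\to(H,Z)$ in distribution, and $s=\operatorname{Tr}[W-I]+O_P(1/n)$. Near $(a,s)=(0,0)$,
$$
\Phi(1+a,s)=\frac{a^2}2+\frac{(s-a)^2}{2(d-1)}+O(|a|^3+|s|^3).
$$
With $a=u^\top(W-I)u$, the remainder is $O_P(n^{-3/2})$ uniformly in $u$. The continuous mapping theorem finishes the proof. ∎

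To obtain the constant 2, we must control the mean and the variance of each projection jointly. The next lemma does so by adapting the Gaussian comparison argument for extreme singular values (Davidson and Szarek, 2001).

We use the following case of Gordon (1985, Theorem 1.1). Let $(X_{ij})$ and $(Y_{ij})$ be finite centered Gaussian arrays with $\mathbb EX_{ij}X_{i'j'}\ge\mathbb EY_{ij}Y_{i'j'}$, and with equality whenever $i=i'$. Then, for all constants $c_{ij}$, the variable $\max_i\min_j(X_{ij}+c_{ij})$ is stochastically dominated by $\max_i\min_j(Y_{ij}+c_{ij})$. Approximation by finite nets extends this to continuous processes and shifts on compact index sets.

**Lemma C.1** (Joint control of projections). *Let $G$ be an $n\times d$ standard Gaussian matrix. For $y=(y_0,y')\in\mathbb R\times\mathbb R^{n-1}$, let $R(y)=\sqrt{y_0^2+(|y'|-\sqrt n)^2}$. For every $L>0$,*
$$
\Pr\Big(\max_{|u|=1}R(Gu)>\sqrt d+2+2\sqrt L\Big)\le4e^{-L}.
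$$

*Proof.* Let $(p,q)$ range over the unit half-circle $q\ge0$, and let $w$ range over the unit sphere of $\mathbb R^{n-1}$. Then $k=(p,qw)$ is a unit vector, and $R=\max\{R_+,R_-\}$ with
$$
R_+(y)=\max_{p,q}\max_w\,(k^\top y-q\sqrt n),\qquad R_-(y)=\max_{p,q}\min_w\,(k^\top y+q\sqrt n).
$$
Take independent standard Gaussians $g_0\in\mathbb R$, $g_1\in\mathbb R^d$ and $g_2\in\mathbb R^n$, also independent of $G$. Define
$$X_{u,k}=k^\top Gu+g_0,\qquad Y_{u,k}=u^\top g_1+k^\top g_2 .$$
Their covariances satisfy
$$
\mathbb EX_{u,k}X_{\tilde u,\tilde k}-\mathbb EY_{u,k}Y_{\tilde u,\tilde k}=(1-u^\top\tilde u)(1-k^\top\tilde k)\ge0,
$$
with equality when $u=\tilde u$.

Apply Gordon's theorem to $R_+$ with $i=(u,p,q,w)$ and a single $j$, and to $R_-$ with $i=(u,p,q)$ and $j=w$. Since $\Pr(g_0\ge0)=\frac12$, for either sign and every $\tau$ we get
$$
\tfrac12\Pr\big(\max_uR_\pm(Gu)>\tau\big)\le\Pr\big(\max_uR_\pm(Gu)+g_0>\tau\big)\le\Pr\big(|g_1|+R(g_2)>\tau\big).
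$$
The function $|g_1|+R(g_2)$ is $\sqrt2$-Lipschitz. Its mean is at most $\sqrt d+\sqrt3$, because
$$\mathbb E(|g_2'|-\sqrt n)^2\le\frac{\mathbb E(|g_2'|^2-n)^2}n=\frac{2n-1}n .$$
At $\tau=\sqrt d+2+2\sqrt L$, Gaussian concentration bounds the last probability by $e^{-L}$. A union bound over the two signs completes the proof. ∎

*Proof of Theorem 4.4.* Write $W=\beta W_n$ and $\sigma_u=\sqrt{u^\top W_nu}$. Multiply the matrix with rows $\eta_i^\top$ on the left by an orthogonal matrix whose first row is $n^{-1/2}(1,\dots,1)$. The result $G$ is standard Gaussian and satisfies
$$R(Gu)^2/n=(u^\top\bar\eta)^2+(\sigma_u-1)^2 .$$
By Lemma C.1, with probability at least $1-4e^{-L}$,
$$
(u^\top\bar\eta)^2+(\sigma_u-1)^2\le\Delta^2\qquad\text{for all unit }u.\tag{11}
$$

We next bound $s$. By the Bartlett decomposition and (9), $s$ is the centered sum of independent variables $\log\chi^2(n-j)$ for $j=1,\dots,d$. Put $\nu=n-d-1$. For $k\ge\nu+1$ and $|t|\le\nu/4$, the cumulant generating function of $\log\chi^2(k)$ has second derivative
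$$
\sum_{i\ge0}\frac1{(k/2+t+i)^2}\le\frac1{k/2+t-1/2}\le\frac4\nu .
$$
Thus $\log\mathbb Ee^{ts}\le2dt^2/\nu$ for such $t$. The condition $\Delta<1$ implies $\nu>4L$, so the values $t=\pm\sqrt{\nu L/(2d)}$ are admissible. With $\bar s=\sqrt{8dL/\nu}$, Chernoff's bound gives $\Pr(|s|>\bar s)\le2e^{-L}$.

With probability at least $1-6e^{-L}=1-\delta$, both (11) and $|s|\le\bar s$ hold. On this event,
$$
\mathbb D_{\rm sl}\le\max_{|\sigma-1|\le\Delta}\big\{\Delta^2-(\sigma-1)^2+\Phi(\beta\sigma^2,s)\big\}.
$$
The expression in braces is the sum of $(\beta-1)\sigma^2$, an affine function of $\sigma$, and a positive multiple of $\sigma^{-2/(d-1)}$. It is convex, so its maximum is attained at $\sigma=1\pm\Delta$. Since $\Phi$ is also convex in $s$, this maximum is at most $\rho_{n,d,\delta}$. Theorem 4.2 gives $\rho^\star\le\mathbb D_{\rm sl}$. ∎

The next two proofs use the classical spectral limits for an $N\times d$ standard Gaussian matrix $G$ as $d\to\infty$. Both are weak limits of empirical spectral distributions, in probability.

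- If $d/N\to y\in(0,1)$, the limit for $G^\top G/N$ has support $[(1-\sqrt y)^2,(1+\sqrt y)^2]$ (Marchenko and Pastur, 1967).
- If $d/N\to0$, the limit for $(G^\top G-NI)/\sqrt{Nd}$ is the semicircle law on $[-2,2]$ (Bai and Yin, 1988).

*Proof of Theorem 4.5.* We have $\Delta\sim\sqrt{d/n}$. Since $\mathbb E\log\chi^2(k)=\log k+O(1/k)$,
$$
\log\beta=-\frac1d\sum_{j=1}^d\log(1-j/n)+O(1/n).
$$
Hence $\beta=1+O(d/n)$ if $y=0$, and $\beta\to e(1-y)^{(1-y)/y}$ if $y>0$.

For $a=\beta(1\pm\Delta)^2$, both $|\log a|$ and $\bar s$ are $O(\sqrt{d/n})$. Therefore
$$
\Phi(a,\pm\bar s)-\phi(a)=(d-1)\,\phi\big(e^{(\pm\bar s-\log a)/(d-1)}\big)=O(1/n).
$$
It follows that $\rho_{n,d,\delta}\sim\varrho(d/n)$ for each fixed $\delta$. As $\delta$ is arbitrary, Theorem 4.4 gives $\rho^\star\le(1+o_P(1))\varrho(d/n)$.

For the lower bound, note that $nW_n$ has the law of $G^\top G$ with $N=n-1$. If $y>0$, then $W$ has eigenvalues within $o_P(1)$ of both numbers $\beta(1\pm\sqrt y)^2$. If $y=0$, its largest eigenvalue is at least $1+(2-o_P(1))\sqrt{d/n}$. In both cases, the first inequality of Theorem 4.2 gives $\rho^\star_{\mathcal N}\ge(1-o_P(1))\varrho(d/n)$. ∎

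*Proof of Theorem 4.6.* Call the event in the statement $E$. We first show that $E$ forces an accurate estimate of $S$, and then that such accuracy is unattainable.

*Step 1.* Choose coordinates in which $\hat\theta=(0,I)$. Let
$$\zeta=\max\{|a-1|:\phi(a)\le\rho\}\sim\sqrt{2\rho}.$$
By Lemma A.1, every $\theta\in\mathcal U_\rho$ satisfies $\|\Sigma^{-1}-I\|\le\zeta$, $\mu^\top\Sigma^{-1}\mu\le\rho$ and $|\log\det\Sigma|\le\rho+\sqrt{2d\rho}$. For $|x|^2\le d$, this yields
$$
\big|\mathcal L(x,\theta)+|x|^2\big|\le\zeta|x|^2+O(\sqrt{d\rho}),
$$
with an absolute implied constant. On $E$, the same bound holds for $\theta^\circ$. For a unit vector $u$,
$$
2\mathcal L(0,\theta^\circ)-\mathcal L(\sqrt d\,u,\theta^\circ)-\mathcal L(-\sqrt d\,u,\theta^\circ)=2d\,u^\top S^{-1}u .
$$
Hence $\|S^{-1}-I\|\le\zeta+O(\sqrt{\rho/d})$. In the original coordinates, $E$ therefore implies
$$
(1-\varepsilon)\hat\Sigma^{-1}\preceq S^{-1}\preceq(1+\varepsilon)\hat\Sigma^{-1}\tag{12}
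$$
for a deterministic $\varepsilon=(2b+o(1))\sqrt{d/n}$.

*Step 2.* Give $S^{-1}$ the Wishart prior with $d$ degrees of freedom and scale $I$. Its posterior is Wishart with $N=n+d$ degrees of freedom and scale $B^{-1}$, where $B=I+\sum_i\xi_i\xi_i^\top$.

Conditionally on the data, $B^{1/2}S^{-1}B^{1/2}$ thus has the law of $G^\top G$ for an $N\times d$ standard Gaussian matrix $G$, while $A=B^{1/2}\hat\Sigma^{-1}B^{1/2}$ is fixed. Relation (12) implies $F_A(G)\le0$, where
$$
F_A(G)=\lambda_{\max}\Big(\frac{G^\top G}{1+\varepsilon}-A\Big)+\lambda_{\max}\Big(A-\frac{G^\top G}{1-\varepsilon}\Big).
$$
It remains to show that $\Pr(F_A\le0)\to0$ uniformly in $A$.

*Step 3.* The map $A\mapsto\mathbb EF_A$ is convex and invariant under orthogonal conjugation. Averaging over the orthogonal group replaces $A$ by a multiple of $I$, which cancels between the two terms. By Jensen's inequality,
$$
\mathbb EF_A\ge\frac{\mathbb E\lambda_{\max}(G^\top G)}{1+\varepsilon}-\frac{\mathbb E\lambda_{\min}(G^\top G)}{1-\varepsilon}.
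$$
Let $X=(G^\top G-NI)/\sqrt{Nd}$. The variable $\operatorname{Tr}X/d$ is centered and has variance $2/d^2$. The variables $\lambda_{\max}(\pm X)\mp\operatorname{Tr}X/d$ are nonnegative, and by the semicircle law they are at least $2-o_P(1)$. Fatou's lemma gives $\mathbb E\lambda_{\max}(\pm X)\ge2-o(1)$. Therefore, uniformly in $A$,
$$
\mathbb EF_A\ge\frac{(4-o(1))\sqrt{Nd}-2\varepsilon N}{1-\varepsilon^2}=\big(4(1-b)-o(1)\big)\sqrt{Nd}.
$$

For $\varepsilon\le\frac12$, the function $F_A$ is locally Lipschitz, and its gradient has Frobenius norm at most $6\|G\|$ almost everywhere. The Gaussian Poincaré inequality gives $\operatorname{Var}F_A\le36\,\mathbb E\|G\|^2=O(N)$. By Chebyshev's inequality, $\Pr(F_A\le0)=O(1/d)$ uniformly in $A$.

The prior average of $\Pr(E)$ thus tends to zero, and so does its infimum over $S$. ∎

*Proof of Theorem 4.7.* Choose coordinates in which $\theta^\circ=(0,I)$. Put $V=n^{-1}\sum_i\eta_i\eta_i^\top$, $k=d+2\log(4/\delta)$ and $\varepsilon=\sqrt\rho=9\sqrt{\kappa k/n}\le\frac12$.

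Under our moment assumption, the lower-tail theorem of Oliveira (2016; Theorem 3.1 in the arXiv version) implies that, for every $\delta'\in(0,1)$,
$$\Pr\Big(V\succeq\Big(1-9\sqrt{\kappa(d+2\log(2/\delta'))/n}\Big)I\Big)\ge1-\delta' .$$
So $V\succeq(1-\varepsilon)I$ with probability at least $1-\delta/2$.

We control the mean by the method of mixtures for self-normalized sums (de la Peña et al., 2009). The inequality $e^{y-y^2/2}\le1+y+y^2/2$ holds for all real $y$. Applying it to $y=\lambda^\top\eta_i$ and using independence gives
$$
\mathbb E\exp\big(n\lambda^\top\bar\eta-\tfrac n2\lambda^\top(V+I)\lambda\big)\le1\qquad\text{for all }\lambda\in\mathbb R^d .
$$
Integrate over $\lambda\sim\mathcal N(0,I/n)$. With $Q=\bar\eta^\top(V+2I)^{-1}\bar\eta$, we obtain
$$\mathbb E\big[\det(V+2I)^{-1/2}e^{nQ/2}\big]\le1 .$$
By the Cauchy–Binet formula, each principal minor of $V$ of order $j$ has expectation $n^{-j}\binom nj\,j!\le1$. Hence $\mathbb E\det(V+2I)\le3^d$, and Cauchy–Schwarz gives $\mathbb Ee^{nQ/4}\le3^{d/4}$. By Markov's inequality, $Q\le2k/n$ with probability at least $1-\delta/2$.

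Work on the intersection of these two events. There $V+2I\preceq5V$, so
$$\tau:=\bar\eta^\top V^{-1}\bar\eta\le5Q\le\varepsilon^2/8 .$$
Set $z^2=(1-\varepsilon)(1-\tau)$ with $z>0$. Then $W=V-\bar\eta\bar\eta^\top\succeq(1-\tau)V\succeq z^2I$. By the Sherman–Morrison formula, $T=|W^{-1/2}\bar\eta|$ satisfies $T^2=\tau/(1-\tau)$.

For any $x$, the triangle inequality gives $t=r_{\hat\theta}(x)\le|x|/z+T$. Hence $r=z\max\{t-T,0\}$ is at most $|x|$. Choosing $v^{d+1}=z^2$, we get
$$
J_t(r,v,z)\le z^2T^2+\phi(z^2)=\phi(1-\varepsilon)-\log(1-\tau)\le0.78\,\varepsilon^2+0.13\,\varepsilon^2\le\rho .
$$
Here we used that $\phi(1-\varepsilon)/\varepsilon^2$ increases in $\varepsilon$, and that $\tau\le1/32$.

By Theorem 2.1, some $\theta\in\mathcal U_\rho$ has $r_\theta(x)\le r_{\theta^\circ}(x)$. Formula (3) for the set $\{x\}$ proves the first claim. For a nonempty closed convex set $A$, let $x$ minimize $r_{\theta^\circ}$ over $A$. Then (3) and the first claim give
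$$
\mathbb P(A)\le\frac1{1+r_{\theta^\circ}(x)^2}\le\sup_{\mathbb Q\in\mathbb B_\rho}\mathbb Q(\{x\})\le\sup_{\mathbb Q\in\mathbb B_\rho}\mathbb Q(A).\qquad∎
$$
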